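\documentclass[journal,final,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{A Short Proof of the Path Gain Formulation for Scalar Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subramanian and Thangaraj showed that a finite acyclic network with unit-capacity edges is scalar-linearly solvable over a field if and only if a system of linear and quadratic equations in its source-to-sink path gains has a solution in that field. Their proof unfolds the network into trees and carries scaling vectors from the sources to the sinks. We give a short proof, for the same equations and every field, that needs neither step. To each edge we attach a vector space spanned by partial sums of path gains. A one-line identity places this space inside the sum of the spaces on the preceding edges, and the quadratic equations bound its dimension by one. Choosing a generator on each edge then gives a network code, with edge-to-edge gains in closed form. With rank bounds in place of the quadratic equations, the argument also applies to vector linear codes.
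\end{abstract}
\begin{IEEEkeywords}
Algebraic network coding, Path gains, Scalar linear network coding.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{etwork} coding, introduced in \cite{ahlswede}, allows the nodes of a network to combine the symbols they receive. Linear codes were studied in \cite{linnwc}, and Koetter and M\'{e}dard \cite{algebraic} described them as the solutions of polynomial equations in edge-to-edge gains. For multicast over a large enough field, a linear code can be constructed in polynomial time \cite{jaggi}. For general demands, scalar linear solvability can encode any finite system of integer polynomial equations \cite{doughpoly}.

The degree of the Koetter-M\'{e}dard equations grows with the length of the paths in the network. Subramanian and Thangaraj \cite{pathgain} took the gains of the source-to-sink paths as the only variables, and proved that degree two is then enough. Their system consists of linear \emph{no-interference} conditions and quadratic \emph{edge compatibility} conditions. Necessity follows by substitution. Sufficiency is the substance of the theorem, because the substitution cannot always be inverted: a solution of their system need not be the list of path gains of any code (Section~\ref{sec:notproduct}).

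The proof in \cite{pathgain}, which is the only one we know of, first transforms the network into a forest. It then visits the nodes in topological order, maintaining for every edge a coding vector and a vector of scale factors indexed by the copies of that edge. These are updated through flow matrices, whose rows must be kept aligned across the copies of adjacent edges.

In this work, we prove the theorem without the forest, the scale factors or the propagation. For a path $Q$ that ends at a sink, let $F(Q)$ be the total contribution of the source-to-sink paths that end with $Q$. Let $L_e$ be the span of the $F(Q)$ for which $Q$ begins with the edge $e$. For \emph{any} values of the path gains, $L_e$ lies in the sum of the spaces on the edges preceding $e$. So the network could deliver these spaces if its edges were wide enough. The linear conditions say that the sinks would receive their demands, and the quadratic conditions say that width one is enough. The full sufficiency proof takes three short paragraphs (Section~\ref{sec:suff}).

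The ingredients have earlier sources. The theorem is due to \cite{pathgain}, as are the reading of edge compatibility as a rank-one condition and the use of a nonzero row as the transmitted symbol. Specifying a code by vectors, each in the span of its predecessors, goes back to \cite{linnwc}. Using the row space of a coefficient matrix as a state space is the idea behind the Hankel matrix theorem for weighted automata \cite{carlyle,fliess} and Nisan's theorem on branching programs \cite{nisan}; see \cite{fijalkow} for the link between these two. Our contribution is to apply that idea to path gains, so that a single inclusion of subspaces replaces the construction in \cite{pathgain}. No result from these works is assumed.

Section~\ref{sec:nwc} sets up the problem. Section~\ref{sec:paths} states the theorem, proves necessity and checks that our equations are those of \cite{pathgain}. Section~\ref{sec:example} has two examples. Section~\ref{sec:reverse} proves sufficiency and draws some consequences, and Section~\ref{sec:conclusion} concludes.

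\section{The Network Coding Problem}
\label{sec:nwc}
A network is a finite directed acyclic multigraph whose edges are error-free and have unit capacity. Throughout, $H$ is an arbitrary field.

\subsection{Notation}
The sources $s_1,s_2,\ldots$ are the nodes with no incoming edge, and the sinks $t_1,t_2,\ldots$ are the nodes with no outgoing edge. Source $s_i$ produces the symbol $X_i$, and sink $t_j$ demands $X_{s(j)}$. As in \cite{pathgain}, a node with several messages or demands is modeled by attaching several sources or sinks to it. We treat the $X_i$ as indeterminates, so that the symbol on an edge is a linear form in them over $H$.

We add an \emph{input edge} $e(s_i)$ entering each source and an \emph{output edge} $e(t_j)$ leaving each sink. The word ``edge'' includes these, and the original edges are called \emph{real}. We write $d\to e$, and call $d$ a \emph{predecessor} of $e$, if $d$ enters the node that $e$ leaves. Only the input edges have no predecessor. An edge with two or more predecessors is a \emph{coding edge}.

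\subsection{Codes and edge-to-edge gains}
A \emph{scalar linear code} assigns a gain $\alpha_{d,e}\in H$ to each pair $d\to e$. Since the graph is acyclic, there is exactly one family of linear forms $f_e$ with $f_{e(s_i)}=X_i$ and
\begin{equation}
\label{eq:code}
f_e=\sum_{d\to e}\alpha_{d,e}f_d
\end{equation}
on every non-input edge. The code is a \emph{solution} if $f_{e(t_j)}=X_{s(j)}$ for all $j$. The network is \emph{scalar-linearly solvable over $H$} if a solution exists.

\section{The Path Gain Formulation}
\label{sec:paths}

\subsection{Routes and partial sums}
A \emph{route} is a path $e_1\to\cdots\to e_l$, with $l\ge1$, whose last edge is an output edge. Let $R(e)$ be the set of routes that begin with $e$. If $d\to e$ and $Q\in R(e)$, then $dQ\in R(d)$ denotes $Q$ preceded by $d$. A route is \emph{complete} if it begins with an input edge. Thus the complete routes are the source-to-sink paths. For any path $P$ that begins with $e(s_i)$, put $X_P=X_i$.

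The variables are the \emph{path gains} $a(P)$, one for each complete route $P$. For every route $Q$, define
\begin{equation}
\label{eq:F}
F(Q)=\sum_{P\text{ ends with }Q}a(P)X_P,
\end{equation}
where $P$ runs over complete routes. The coefficient of $X_i$ in $F(Q)$, written $F_i(Q)$, is a sum of path gains.

\subsection{The equations}
The \emph{no-interference conditions} are
\begin{equation}
\label{eq:NI}
F(e(t_j))=X_{s(j)}\quad\text{for every sink }t_j.
\end{equation}
They are linear in the path gains. The \emph{edge compatibility conditions} are the quadratic equations
\begin{equation}
\label{eq:EC}
F_i(Q)\,F_{i'}(Q')=F_{i'}(Q)\,F_i(Q')
\end{equation}
for every coding edge $e$, all $Q,Q'\in R(e)$ and all sources $s_i,s_{i'}$. At a given edge $e$, they express the vanishing of all $2\times2$ minors of the matrix $[F_i(Q)]$. Equivalently, the forms $F(Q)$ with $Q\in R(e)$ span a space of dimension at most one.

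\begin{thm}[Subramanian and Thangaraj \cite{pathgain}]
\label{thm:main}
A finite acyclic network with unit-capacity edges is scalar-linearly solvable over a field $H$ if and only if \eqref{eq:NI} and \eqref{eq:EC} have a common solution with all $a(P)\in H$.
\end{thm}

We prove necessity now and sufficiency in Section~\ref{sec:suff}.

\subsection{Deriving the equations from a code}
\label{sec:nec}
\begin{IEEEproof}[Proof of necessity]
Take a solution $\alpha$. For a path $U$, let $w(U)$ be the product of the gains of its consecutive pairs of edges, with $w(U)=1$ for a single edge. Set $a(P)=w(P)$.

Expanding \eqref{eq:code} gives $f_e=\sum_U w(U)X_U$, where $U$ runs over the paths from an input edge to $e$. For $Q\in R(e)$, the complete routes ending with $Q$ are obtained by joining these paths $U$ to $Q$ along $e$, and their gains are $w(U)w(Q)$. Hence
\[
F(Q)=w(Q)f_e\quad\text{for all }Q\in R(e).
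\]
This gives \eqref{eq:EC}, and taking $Q=e(t_j)$ gives \eqref{eq:NI}.
\end{IEEEproof}

\subsection{Comparison with the description by trees}
\label{sec:trees}
This subsection shows that \eqref{eq:NI} and \eqref{eq:EC} are the equations of \cite{pathgain}. It is not used in the proof of Theorem~\ref{thm:main}.

The transformation of \cite{pathgain} acts on the real edges and visits the head of each edge before its tail. It replaces each non-sink node by one copy for every outgoing edge that the node has at that time, and gives each copy its own copy of every incoming edge. The following description of the result contains \cite[Theorem~2]{pathgain}.

\begin{prop}
The transformed graph has one node for each route that is not complete. Its edges go from $eQ$ to $Q$, for $e$ real, and such an edge is a copy of $e$. The graph consists of one tree rooted at each sink, and its leaves correspond bijectively to the source-to-sink paths.
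\end{prop}
\begin{IEEEproof}
We show, in the order of visiting, that the copies of a node $v$ correspond to the routes leaving $v$. A sink has one copy and one such route. When any other node $v$ is reached, it has an outgoing edge for each pair $(e,Q)$ in which $e$ leaves $v$ and the route $Q$ leaves the head of $e$. These pairs are the routes $eQ$ leaving $v$, and each gets its own copy of $v$, joined to $Q$.

Repeatedly deleting the first edge of a route leads to a unique output edge, which gives the trees. The leaves are the routes leaving a source, and adding the input edge makes them the complete routes.
\end{IEEEproof}

In \cite{pathgain}, the leaf for $P$ emits $a(P)X_P$ and all other nodes add their inputs. The copies of a real edge $e$ therefore carry exactly the forms $F(Q)$, $Q\in R(e)$. So \eqref{eq:NI} and \eqref{eq:EC} are equations (3) and (5) of \cite{pathgain}. That paper also leaves out the edges that have only one copy and the sources that cannot reach $e$. In both cases \eqref{eq:EC} holds identically, so the solutions are the same.

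Equation (5) of \cite{pathgain} is written for two copies of a node. These must be understood as the tails of two copies of the \emph{same edge}, as they are in the examples and the proof given there. The next section shows why.

\section{Examples}
\label{sec:example}

\subsection{The butterfly network}
\label{sec:butterfly}
We use the labels of \cite{pathgain}. The sources are nodes 1 and 2, and the real edges are
\begin{gather*}
(1,3),\ (2,3),\ (3,4),\ (4,5),\ (4,6),\ (1,5),\ (2,6),\\
(5,7),\ (5,8),\ (6,9),\ (6,10).
\end{gather*}
Sinks 7 and 9 demand $X_1$, while sinks 8 and 10 demand $X_2$. Each sink is reached by three paths, with the following gains.
\begin{center}
\begin{tabular}{l|cccc}
Sink & 7 & 8 & 9 & 10\\
\hline
From 1, through $(3,4)$ & $a_2$ & $a_4$ & $a_5$ & $a_6$\\
From 2, through $(3,4)$ & $b_1$ & $b_2$ & $b_3$ & $b_5$\\
Avoiding $(3,4)$ & $a_1$ & $a_3$ & $b_4$ & $b_6$
\end{tabular}
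\end{center}
The conditions \eqref{eq:NI} are
\begin{gather*}
a_1+a_2=b_2=a_5=b_5+b_6=1,\\
b_1=a_3+a_4=b_3+b_4=a_6=0.
\end{gather*}
The only coding edge with more than one route is $(3,4)$. So \eqref{eq:EC} says that the first two rows of the table form a matrix of rank at most one. Given \eqref{eq:NI}, this amounts to $a_2=b_5=0$ and $a_4b_3=1$. There is thus one solution for each nonzero value $\lambda$ of $a_4$.

The two routes leaving node 5 carry $X_1$ and $X_2$ in every solution. Compatibility therefore cannot be required between different edges that leave the same node.

\subsection{A solution that is not a list of products}
\label{sec:notproduct}
Join a source to a node $u$ by two parallel edges, $u$ to $v$ by one edge, and $v$ to a sink by two parallel edges. Let $a_{pq}$ be the gain of the path using the $p$-th edge of the first pair and the $q$-th edge of the second. With a single source, the only condition is $\sum a_{pq}=1$. Over any field it is met by
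\[
a_{11}=a_{22}=1,\qquad a_{12}=-1,\qquad a_{21}=0.
\]
However, the path gains of every code satisfy $a_{11}a_{22}=a_{12}a_{21}$. A proof of sufficiency must therefore be free to change the individual path gains. The one below works only with their partial sums.

\section{From Path Gains to a Network Code}
\label{sec:reverse}

\subsection{Sufficiency}
\label{sec:suff}
\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Let the path gains satisfy \eqref{eq:NI} and \eqref{eq:EC}. For each edge $e$, put
\[
L_e=\operatorname{span}\{F(Q):Q\in R(e)\}.
\]
Let $e$ be a non-input edge and $Q\in R(e)$. A complete route ending with $Q$ has exactly one edge $d$ just before $Q$. Grouping the terms of \eqref{eq:F} by $d$ gives
\begin{equation}
\label{eq:split}
F(Q)=\sum_{d\to e}F(dQ),\qquad\text{so}\qquad L_e\subseteq\sum_{d\to e}L_d.
\end{equation}

Every $L_e$ has dimension at most one. For an input edge this holds because $L_{e(s_i)}\subseteq HX_i$, and for a coding edge it is \eqref{eq:EC}. Any other edge has a single predecessor $d$, so $L_e\subseteq L_d$, and stepping backwards we reach an edge of one of the first two kinds.

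Put $f_{e(s_i)}=X_i$. On every other edge let $f_e$ be any generator of $L_e$ (zero if $L_e=0$), taking $f_{e(t_j)}=X_{s(j)}$ as \eqref{eq:NI} allows. Then $L_d\subseteq Hf_d$ for every edge $d$. By \eqref{eq:split}, the form $f_e$ on each non-input edge is a linear combination of the $f_d$ with $d\to e$. This is \eqref{eq:code}, so the coefficients are a solution.
\end{IEEEproof}

\subsection{The edge-to-edge gains}
Taking each generator from among the $F(Q)$ makes the coefficients explicit. In each step below, the edges may be treated in any order.

\begin{algo}
\label{algo:gains}
Edge-to-edge gains in closed form\\
\textit{Input}: Path gains satisfying \eqref{eq:NI} and \eqref{eq:EC}.
\begin{enumerate}
\item Set $f_{e(s_i)}=X_i$. For every other edge $e$, pick $Q_e\in R(e)$, with $F(Q_e)\ne0$ if possible, and set $f_e=F(Q_e)$.
\item For each pair $d\to e$, set $\alpha_{d,e}=0$ if $f_d=0$, and otherwise
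\begin{equation}
\label{eq:gain}
\alpha_{d,e}=F(dQ_e)/f_d.
\end{equation}
\end{enumerate}
\textit{Output}: A scalar linear solution $\alpha$.
\end{algo}

Since $F(dQ_e)\in L_d\subseteq Hf_d$, the ratio in \eqref{eq:gain} is a scalar, and $F(dQ_e)=\alpha_{d,e}f_d$ in both cases. Summing over $d$ and using \eqref{eq:split} gives \eqref{eq:code}. On an output edge, $f_{e(t_j)}=X_{s(j)}$ by \eqref{eq:NI}.

One may also give each real edge $d$ leaving $s_i$ the symbol $f_d=X_i$, with gain 1, since $L_d\subseteq Hf_d$ still holds. This is the convention of \cite{pathgain}. With it, \eqref{eq:gain} is a closed form for the coefficients that \cite[Algorithm~3]{pathgain} computes recursively.

\subsection{The butterfly network again}
Take the solution of Section~\ref{sec:butterfly}, and put $Y=\lambda X_1+X_2$. The four routes that begin with $(3,4)$ carry $0$, $Y$, $\lambda^{-1}Y$ and $0$. Hence
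\[
L_{(3,4)}=L_{(4,5)}=L_{(4,6)}=HY,
\]
and we may send $Y$ on all three edges. Node 5 receives $X_1$ and $Y$, and obtains $X_2=Y-\lambda X_1$. Node 6 receives $X_2$ and $Y$, and obtains $X_1=\lambda^{-1}(Y-X_2)$.

\subsection{Two variants}
The same argument gives two further statements, both for a finite acyclic network and any field $H$.

First, \cite{pathgain} motivates edge compatibility by the relations
\begin{equation}
\label{eq:binom}
a(UQ)\,a(U'Q')=a(UQ')\,a(U'Q),
\end{equation}
where $Q,Q'$ begin with a common non-input edge and $UQ$, $U'Q'$ are complete routes. Path gains of a code satisfy them. Summing them over all $U$ from $s_i$ and all $U'$ from $s_{i'}$ gives \eqref{eq:EC}. So Theorem~\ref{thm:main} also holds with \eqref{eq:binom} in place of \eqref{eq:EC}. For these stronger equations, the individual path gains can be preserved.

\begin{prop}
If the $a(P)$ satisfy all the relations \eqref{eq:binom}, then some code has $w(P)=a(P)$ for every complete route $P$.
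\end{prop}
\begin{IEEEproof}
Take an indeterminate $z_d$ for each edge, and put $z^U=\prod_{d\in U}z_d$. Distinct paths give distinct monomials, as the graph is acyclic. Replace $F(Q)$ by $\Phi(Q)=\sum_U a(UQ)z^U$, summed over all $U$ (possibly empty) that make $UQ$ complete. For a non-input edge $e$ and $Q\in R(e)$, we have $\Phi(Q)=\sum_{d\to e}z_d\Phi(dQ)$. By \eqref{eq:binom}, these $\Phi(Q)$ span an $H$-space of dimension at most one. Choose a generator $\phi_e$, taking $\phi_{e(t_j)}=\Phi(e(t_j))$.

On input edges the $\Phi(Q)$ are constants, and we set $\phi_e=1$. As before, $\phi_e=\sum_{d\to e}\alpha_{d,e}z_d\phi_d$ on the other edges, for some $\alpha_{d,e}\in H$. Expanding gives $\Phi(e(t_j))=\sum_U w(Ue(t_j))z^U$. Comparing coefficients completes the proof.
\end{IEEEproof}

Second, in a \emph{$(k,n)$ linear code}, each $X_i$ is a column of $k$ indeterminates. Each real edge carries a column of $n$ linear forms, each input or output edge carries $k$, and the gains in \eqref{eq:code} are matrices. Let the $a(P)$ be $k\times k$ matrices, define $F(Q)$ by \eqref{eq:F}, and let $L_e$ be the span of all entries of the columns $F(Q)$, $Q\in R(e)$.

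\begin{prop}
A $(k,n)$ linear solution over $H$ exists if and only if some matrices $a(P)$ over $H$ satisfy \eqref{eq:NI} and have $\dim L_e\le n$ on every real edge.
\end{prop}
\begin{IEEEproof}
Given a solution, define $w$ by multiplying later gains on the left, and set $a(P)=w(P)$. As in Section~\ref{sec:nec}, $F(Q)=w(Q)f_e$. This gives \eqref{eq:NI} and places $L_e$ in the span of the entries of $f_e$.

Conversely, \eqref{eq:split} holds unchanged. On each real edge let $f_e$ list $n$ forms spanning $L_e$, and put $f_{e(s_i)}=X_i$ and $f_{e(t_j)}=X_{s(j)}$. On a non-input edge $e$, each entry of $f_e$ lies in $L_e$. By \eqref{eq:split}, it is a linear combination of the entries of the $f_d$ with $d\to e$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
The path gain theorem of Subramanian and Thangaraj rests on the inclusion \eqref{eq:split}, which holds for all values of the path gains. Once it is written down, the quadratic equations serve only to make each space $L_e$ fit on a unit-capacity edge, and the symbols on the edges can be chosen independently of one another. The equations themselves are unchanged, so their number of variables can still be exponential in the size of the network.

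\end{document}
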